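# On the Cost of Simulating Controlled Markov Set-Chains

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We ask how many simulated transitions are needed to estimate the value interval of a policy in a controlled Markov set-chain with arbitrarily many states. Let $H$ be the effective horizon, $\eta$ the relative width of the probability intervals, and $\epsilon$ the accuracy sought for normalized values. For fixed $K=\eta^2H$, fixed $\epsilon\le1/100$ and large $H$, the worst-case cost is a power of $H$ whose exponent is, up to absolute constant factors, $1+\frac{K-1}{\ln K}\ln\frac1\epsilon$. For large $K$, this order is attained by applying multi-policy improvement to the adversary. For $\eta=H^{-\beta}$ with $\beta>1/2$, and $\epsilon=H^{-\alpha}$, we find the exponent exactly, outside a discrete set of values of $\alpha$. The lower bounds hold with two successors per state.**

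## I. Introduction

In a Markov decision process (MDP) with rewards in $[0,1]$ and discount factor $\gamma$, a policy can be evaluated by rolling it out. With $H=1/(1-\gamma)$, about $H/\epsilon^2$ simulated transitions give its normalized value to within $\epsilon$, however many states there are. On-line methods such as parallel rollout [4] rest on this fact.

In the controlled Markov set-chains of Kurano *et al.* [10], each transition probability is only known to lie in an interval, and so is the value of a policy. Chang and Chong [3] carry parallel rollout over to this model. They point out that ordinary Monte Carlo does not estimate the value intervals that their method needs, and they suggest a heuristic. The difficulty is that each end of the interval solves a control problem for an adversary who selects the probabilities. How wide can the intervals be before simulation ceases to be affordable, and how does its cost grow on the way?

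In this paper we answer these questions for intervals of relative width $\eta$. The governing quantity is $K=\eta^2H$. For fixed $K$ and fixed small $\epsilon$, the cost is polynomial in $H$, and we determine its degree up to a constant factor. For large $K$, successive correction of the nominal value gives a degree of order $K\ln(1/\epsilon)$. The true order is smaller by a factor $\ln K$, and we reach it by improving a whole library of adversary policies at once. When $K$ and $\epsilon$ are negative powers of $H$, we find the degree exactly, apart from a discrete set of accuracies at which it may jump.

Planning at a cost independent of the number of states goes back to the sparse sampling of Kearns *et al.* [9]. Shazman *et al.* [13] extend it to robust MDPs with total-variation uncertainty. Both methods are exponential in the horizon. Beck *et al.* [1] solve Bellman equations at a cost polynomial in $1/\epsilon$ for a fixed discount factor, by combining Picard iteration with multilevel Monte Carlo [7]. Giles and Haji-Ali [8] apply multilevel methods to nested risk estimation. Li *et al.* [12] evaluate robust policies on continuous spaces, up to a function-approximation error. We know of no earlier matching bounds in terms of width and horizon.

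Several of our tools are borrowed. Section III combines the approach of [1] with a weighted estimate familiar from backward stochastic differential equations [5]. Section IV imitates an unknown object on a finite list of tests, in the spirit of [14]. Section V uses moment matching [2], [11] and a coupling from query complexity [6].

Section II describes the model. Section III states the two theorems and gives a first algorithm, and Section IV gives the multi-policy algorithm. Section V proves the lower bounds and completes the proofs. Section VI treats on-line control, and Section VII concludes.

## II. Controlled Markov Set-Chains

A controlled Markov set-chain $(X,A,R,\langle\underline p,\overline p\rangle)$ has finite state and action sets and rewards, here in $[0,1]$. After action $a$ at state $x$, the next state follows any distribution in the set $p(x,a)$ of distributions between $\underline p(\cdot|x,a)$ and $\overline p(\cdot|x,a)$. We assume $H\ge2$.

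Until Section VI, a stationary policy $\pi$ is fixed and the action is dropped from the notation. By [10], the normalized lower value $J=(1-\gamma)\underline V^\pi$ is the unique solution of
$$J(x)=(1-\gamma)R(x)+\gamma\min_{p\in p(x)}\sum_y p(y)J(y).\tag{1}$$
Replacing $R$ by $1-R$ exchanges the ends of the value interval, so it is enough to estimate $J$.

The model has *width* at most $\eta\in(0,1]$ if each row has a nominal distribution $q$ with
$$\underline p=(1-w^-)q,\qquad \overline p=(1+w^+)q,\qquad 0\le w^\pm(y|x)\le\eta .$$
A simulator *call* at a state $x$ already seen returns $R(x)$, an independent successor $y\sim q(\cdot|x)$, and $w^\pm(y|x)$. Initially only $x_0$ has been seen.

Let $N(H,\eta,\epsilon)$ be the least number of calls with which some randomized algorithm estimates $J(x_0)$ to within $\epsilon$, with probability at least $2/3$, in every model of width at most $\eta$. It is nondecreasing in $\eta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

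Write $Qf(x)$, $\operatorname{Var}_x f$ and $\operatorname{sd}_x f$ for the mean, variance and standard deviation of $f$ under $q(\cdot|x)$. Define
$$Df(x)=Qf(x)-\min_{p\in p(x)}\sum_yp(y)f(y)\ge0 .$$
Linear programming duality, with a multiplier $\theta$ for $\sum_yp(y)=1$, gives
$$Df(x)=\min_\theta\sum_yq(y|x)\big[w^-(y|x)(f(y)-\theta)^++w^+(y|x)(\theta-f(y))^+\big].\tag{2}$$
Here $\theta$ may be restricted to any interval containing the range of $f$. Since $|p/q-1|\le\eta$, the Cauchy–Schwarz inequality gives
$$|Df(x)-Dg(x)|\le\eta\operatorname{sd}_x(f-g).\tag{3}$$
Finally, the likelihood ratio $L$ of any adversary over $m$ steps satisfies, under the nominal law,
$$\mathbb EL^2\le(1+\eta^2)^m\le e^{\eta^2m}.\tag{4}$$

## III. The Cost of Simulation

**Theorem 1:** Fix $K>0$ and $0<\epsilon\le1/100$, and let
$$d=1+\frac{K-1}{\ln K}\,\ln\frac1\epsilon ,$$
where the fraction is $1$ at $K=1$. For all $H\ge H_0(K,\epsilon)$,
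$$H^{cd}\le N\big(H,\sqrt{K/H},\epsilon\big)\le H^{Cd}.$$
Consequently, $N(H,\eta(H),\epsilon)$ grows at most polynomially in $H$ if and only if $\eta(H)=O(H^{-1/2})$.

**Theorem 2:** Fix $\beta>1/2$ and $\alpha>0$ such that $\alpha/(\beta-\frac12)$ is not an integer, and let $k$ be its integer part. As $H\to\infty$,
$$N(H,H^{-\beta},H^{-\alpha})=H^{\,1+2\alpha+2k(1-\beta)^++o(1)}.$$

Thus for $\beta\ge1$ the exponent is that of an ordinary MDP. For $1/2<\beta<1$, the cost jumps by a factor $(\eta H)^2$ each time $\epsilon$ passes a power of $\eta\sqrt H$.

Both upper bounds need a way to nest expectations without compounding the dependence on accuracy. Fix $\delta\in(0,1]$ and let $s=2+\delta$. A quantity has *price* $P$ if, for every $\sigma>0$, it can be estimated with root-mean-square (RMS) error $\sigma$ from at most $P\sigma^{-s}$ calls. A function has price $P$ if each of its values does.

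**Lemma 1:** Let $f$ have price $P$ and take values in a known interval of length $M$. Suppose a random triple $(Y,a^-,a^+)$, with $a^\pm\in[0,1]$, can be sampled with $t$ calls. Put $g_\theta(z)=a^-(z-\theta)^++a^+(\theta-z)^+$. Then $\mathbb Ef(Y)$ and $\min_\theta\mathbb Eg_\theta(f(Y))$ have price $C\delta^{-3}(P+tM^s)$.

*Proof:* Rescale the interval to $[0,1]$. We may assume $\sigma<1$, since otherwise $0$ is a valid estimate. It suffices to estimate $\mathbb Eg_\theta(f(Y))$ uniformly in $\theta\in[0,1]$, as the mean is the case $a^-=1$, $\theta=0$.

Let $f_0=0$, and let $f_j$ be an estimate of $f(Y)$ with RMS error $2^{-j}$, clipped to $[0,1]$. Let $j^*$ be least with $2^{-j^*}\le\sigma/2$. Replacing $f(Y)$ by $f_{j^*}$ causes an error of at most $\sigma/2$. Write $\mathbb Eg_\theta(f_{j^*})$ as the sum of $\theta\,\mathbb Ea^+$ (level $0$) and the means of $g_\theta(f_j)-g_\theta(f_{j-1})$ (level $j$). With $Z=f_j-f_{j-1}$, this difference equals
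$$Z\int_0^1\big[(a^-+a^+)\mathbf 1\{f_{j-1}+\lambda Z>\theta\}-a^+\big]\,d\lambda .$$

For $n$ independent copies of a pair $(W,W')$, the largest deviation over $\theta$ of the empirical mean of $W\mathbf 1\{W'>\theta\}$ has $L^2$ norm at most $4\|W\|_2/\sqrt n$. To see this, symmetrize, order the sample by $W'$, and apply Doob's inequality. Since $\|Z\|_2\le3\cdot2^{-j}$, $n_j$ samples estimate level $j$ with uniform RMS error $27\cdot2^{-j}/\sqrt{n_j}$. Take
$$n_j=\big\lceil 400^2\,\delta^{-2}\sigma^{-2}\,4^{-j}\,2^{\delta(j^*-j)/2}\big\rceil .$$
These errors sum to at most $\sigma/2$. The number of calls is at most $\sum_jn_j(t+2P2^{js})\le C\delta^{-3}(P+t)\sigma^{-s}$. ■

From now on, $\epsilon<1$ and $\ell=\ln(8/\epsilon)$.

**Proposition 1:** Let $T=\lceil H\ell\rceil$, let $k\ge0$ be an integer, and put $\rho=\sqrt{e\eta^2T/(k+1)}$. If $\rho\le1/2$ and $\rho^{k+1}\le\epsilon/8$, then
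$$N(H,\eta,\epsilon)\le CT\epsilon^{-s}\big(C\delta^{-6}(1+\eta H)^s\big)^k .$$

*Proof:* Let $J(x,t)$ be the finite-horizon version of (1), with $J(\cdot,T)=0$. Then $|J(x,0)-J(x)|\le\epsilon/8$. Put $\tilde D=\min(D,\eta)$, which equals $D$ on $[0,1]$-valued functions. Define $J_{-1}=0$, $J_j(\cdot,T)=0$ and
$$J_j(\cdot,t)=(1-\gamma)R+\gamma QJ_j(\cdot,t+1)-\gamma\tilde DJ_{j-1}(\cdot,t+1).$$
By induction, $J_j(\cdot,t)=J(\cdot,t)$ for $t\ge T-j-1$.

Let $e_j=J_j-J_{j-1}$, and let $(X_t)$ be the nominal chain from $x_0$. For $\lambda>1$ and $j\ge1$, (3) gives
$$e_j(x,t)^2\le\lambda\gamma^2\Big[\big(Qe_j(\cdot,t+1)(x)\big)^2+\frac{\eta^2}{\lambda-1}\operatorname{Var}_xe_{j-1}(\cdot,t+1)\Big].$$
Set $x=X_t$, multiply by $(\lambda\gamma^2)^t$, take expectations and sum over $t<T$. Since $(Qe)^2=Q(e^2)-\operatorname{Var}e$, the sum telescopes to
$$e_j(x_0,0)^2+\mathcal E_j\le\frac{\eta^2}{\lambda-1}\mathcal E_{j-1},\qquad
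\mathcal E_j=\sum_{t<T}(\lambda\gamma^2)^{t+1}\,\mathbb E\operatorname{Var}_{X_t}e_j(\cdot,t+1).$$
At $\lambda=1$, $\mathcal E_0$ is the variance of the nominal normalized return, so in general $\mathcal E_0\le\lambda^T/4$. Choosing $\lambda=1+j/T$ gives $|e_j(x_0,0)|\le\frac12(e\eta^2T/j)^{j/2}$. Summing over $j>k$,
$$|J_k(x_0,0)-J(x_0,0)|\le\rho^{k+1}\le\epsilon/8 .$$

We next show that $J_j$ has price $P_j=T(C\delta^{-6}(1+\eta H)^s)^j$. For $j=0$, average ordinary rollouts. For the induction step, let $\tau$ be independent of the chain with $\Pr(\tau=i)=(1-\gamma)\gamma^i$. Then
$$J_{j+1}(x,t)=J_0(x,t)-\gamma\eta H\;\mathbb E_x\,d_j(X_\tau,t+\tau),$$
where $d_j(\cdot,t)=\eta^{-1}\tilde DJ_j(\cdot,t+1)\in[0,1]$ for $t<T$, and $d_j=0$ afterwards.

Thus $J_0\in[0,1]$ and $J_j\in[-\eta H,1]$, so in each case the length $M$ of the range satisfies $M^s\le P_j$. By (2) and Lemma 1, $d_j$ has price $C\delta^{-3}P_j$. By Lemma 1 again, its expectation has price $C\delta^{-6}P_j$. Estimating the two terms to error $\sigma/2$ each completes the induction.

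Finally, estimate $J_k(x_0,0)$ with RMS error $\epsilon/4$ and apply Chebyshev's inequality. ■

## IV. Multi-Policy Improvement for the Adversary

For $K\ge1$, Proposition 1 needs order $K\ell$ levels of nesting, each costing a power of $H$. Computing a new policy that is greedy at every step incurs such a factor. Switching among existing policies at a bounded number of times does not. The next algorithm exploits this difference.

**Proposition 2:** Fix $K\ge1$ and $\epsilon$, and let $k=\lceil8K\ell/\ln(1+K)\rceil$. Then $N(H,\sqrt{K/H},\epsilon)\le H^{Ck}$ for all large $H$.

Let $n\ge2K\ell$ be an integer, to be chosen in terms of $K$ and $\epsilon$ only. Put $m=\lceil H\ell/n\rceil$ and $T=nm$. For large $H$ we have $\eta^2T\le2K\ell$ and $\eta\le1/2$.

We first pass to a sampled tree of depth $T$, as in [9]. Each node has $T^4$ children, obtained by calls. They have equal nominal probabilities and keep their ratios $w^\pm$. A node is expanded only when first needed, and is then stored.

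Apply Hoeffding's inequality to $Q$ and to (2), with a union bound over all nodes and a grid of $T^2$ values of $\theta$. With probability $1-o(1)$, every empirical backup of $J(\cdot,t+1)$ has error $O(T^{-5/4})$. Backups are nonexpansive, so the error at the root is $O(T^{-1/4})$.

Condition on this tree. Let $f\in[0,1]$ be one minus the normalized return of a path, and let $F$ be the largest expectation of $f$ that the adversary can attain. Then
$$|1-F-J(x_0)|\le\epsilon/8+o(1).\tag{5}$$

Divide the tree into $n$ *stages* of length $m$. Given a node at which a stage starts, let $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the nominal law of the path through that stage. We identify an adversary policy for the stage with $u=\sum_{t=1}^mu_t$, where $1+u_t$ is the ratio of the chosen to the nominal probability of the $t$th transition. The $u_t$ are martingale differences bounded by $\eta$, so $u$ determines them. These sums form a compact convex set $U$ containing $0$, on which $\|u\|^2\le\eta^2m\le1$. The likelihood ratio of $u$ is $L(u)=\prod_t(1+u_t)$.

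Let $\operatorname{Proj}g$ be the point of $U$ nearest to $g$. It is a smoothed greedy policy. Martingale differences at distinct nodes are orthogonal, so it is computed node by node. Its increment at a child $y$ is
$$\mathbb E[g\mid y]-\theta,\quad\text{clipped to }[-w^-(y),w^+(y)],\tag{6}$$
where $\theta$ makes the mean over the children zero.

We now define libraries $\Delta_0\subseteq\Delta_1\subseteq\cdots$ of policies for every stage, starting from $\Delta_0=\{0\}$. Given $\Delta_j$, let $F_j=f$ at depth $T$. At a node $x$ that starts a stage, let
$$F_j(x)=\max_{v\in\Delta_j}\mathbb E\big[\min(L(v),2)\,F_j\big],\tag{7}$$
where $F_j$ on the right is evaluated at the end of the stage.

Let $\mathcal G_{j+1}$ list the members of $\Delta_j$ and the end-of-stage functions $F_0,\dots,F_j$. Put $\tau=n^{-2}$. Choose a finite $\tau$-net, for the $\ell^1$ metric, of the Euclidean ball of radius $1/\tau$ in $\mathbb R^{\mathcal G_{j+1}}$. Form $\Delta_{j+1}$ by adding to $\Delta_j$ the policies
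$$\operatorname{Proj}\Big(\sum_{g\in\mathcal G_{j+1}}a_g\,g\Big),\qquad a\text{ in the net}.$$
Counted with repetitions, these lists have lengths depending only on $j$ and $n$. Also $0\le F_0\le F_1\le\cdots\le1$ and $F_j(x_0)\le F$.

The first lemma says that each library can imitate any adversary on the functions built so far.

**Lemma 2:** For every $u\in U$ and $j\ge1$, some $v_j\in\Delta_j$ satisfies
$$|\langle u-v_j,g\rangle|\le2\tau\quad(g\in\mathcal G_j),\qquad\langle v_j,v_j-u\rangle\le3\tau .$$

*Proof:* The convex function $\psi(g)=\max_{v\in U}\{\langle g,v\rangle-\|v\|^2/2\}$ has gradient $\operatorname{Proj}g$. Write $g_a=\sum_ga_gg$, and minimize
$$\psi(g_a)-\langle u,g_a\rangle+\tau^2|a|^2/2 .$$
This is $0$ at $a=0$, and its first two terms sum to at least $-1/2$. Hence the minimizer has $|a|\le1/\tau$.

With $v=\operatorname{Proj}g_a$, stationarity gives $\langle u-v,g\rangle=\tau^2a_g$, of absolute value at most $\tau$. The projection inequality $\langle g_a-v,u-v\rangle\le0$ gives $\langle v,v-u\rangle\le-\tau^2|a|^2\le0$. All listed functions have norm at most $1$, so rounding $a$ to the net moves $v$ by at most $\tau$. ■

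**Lemma 3:** If $n$ is large enough in terms of $K$ and $\epsilon$, then $F_{2k-1}(x_0)\ge F-3\epsilon/8$.

*Proof:* Constants in $O(\cdot)$ depend only on $K$ and $\epsilon$, not on $n$ or $H$. Let $\mathbb E^*$ be expectation under an optimal adversary. We build a mixture of the $F_j$ that is nearly a supermartingale under $\mathbb E^*$ and retains nearly all its weight.

*Step 1: nearly orthogonal errors.* Fix a stage, let $u$ be the optimal policy there, and take $v_1,\dots,v_{2k}$ from Lemma 2. For $1\le i\le k$ put
$$W_i=F_{2i-1},\qquad h_i=v_{2i-1}-v_{2i}.$$
We have $W_i\in\mathcal G_{2i}$, and $W_i,v_{2i-1},v_{2i}\in\mathcal G_{2l-1}$ for $l>i$. Therefore, for $l>i$,
$$\langle u+h_i-v_{2i-1},W_i\rangle,\quad\langle h_l,W_i\rangle,\quad\langle h_l,h_i\rangle\quad\text{are all }O(\tau).\tag{8}$$
The first of these bounds also holds for $i=k$. Lemma 2 further gives $\langle v_j,v_j-v_{j+1}\rangle\le5\tau$, so that $\|v_{j+1}-v_j\|^2\le\|v_{j+1}\|^2-\|v_j\|^2+10\tau$. Summing,
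$$\sum_i\|h_i\|^2\le2K\ell/n+O(\tau).\tag{9}$$

*Step 2: the weights.* We carry numbers $r_1,\dots,r_k\in(0,1/2]$ along the path, initially all $1/2$. Write $L=L(u)$, and define
$$G=\{|L-1|\le\tfrac12,\ \max_i|h_i|\le\tfrac14\},\qquad\tilde h_i=\mathbf 1_Gh_i/L,\qquad r_i'=r_i(1+\tilde h_i).$$
At the end of the stage, $r_i$ is replaced by $\min(r_i',1/2)$. Put
$$\omega_i=r_i\prod_{l>i}(1-r_l),\qquad M=\sum_i\omega_iW_i,\qquad Z=\prod_i\Big(r_i+\frac1{4r_i}\Big).$$
Select each index $i$ independently with probability $r_i$. Then $M$ is the expected maximum of the selected $W_i$, the empty maximum being $0$. Hence capping $r_i'$ at $1/2$ cannot increase $M$. Nor can it increase $Z$, whose factors are smallest at $1/2$.

*Step 3: remainders.* Call $\zeta$ *small* if $\|\zeta\|=O(n^{-1})$ and $\mathbb E\zeta=O(n^{-3/2})$. For small $\zeta$ and $W\in[0,1]$,
$$\mathbb E[\zeta W]=O\big(n^{-3/2}+n^{-1}\operatorname{sd}W\big).\tag{10}$$

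For $v\in U$, Azuma's inequality gives $\|v\|_4=O(n^{-1/2})$. Let $L_t$ be the partial products of $L(v)$. Then $L(v)-1-v=\sum_t(L_{t-1}-1)v_t$ has mean zero and, by (4), squared norm $O(n^{-2})$. So it is small, and $\Pr(|L(v)-1|>1/2)=O(n^{-2})$. Since $(L(v)-2)^+\le|L(v)-1-v|+v^2$, the variable $\min(L(v),2)-1-v$ is small too.

It also follows that $\Pr(G^c)=O(n^{-2})$. On $G$ we have $|1/L-1|\le2|L-1|\le1$. Hölder's inequality now shows that the following are small:

- $L\tilde h_i-h_i$;
- $L\tilde h_i\tilde h_l-h_ih_l$, including the case $i=l$;
- $L$ times any product of three or more of the $|\tilde h_i|$.

By (8), $h_ih_l$ is small when $i\ne l$.

*Step 4: the mixture.* Expanding the product that defines $\omega_i$ gives
$$L\,\frac{\omega_i(r')}{\omega_i(r)}=1+u+h_i-\sum_{l>i}\frac{r_l}{1-r_l}h_l+\text{small}.$$
Multiply by $W_i$ and take expectations. By (8) and (10), the right side may be replaced by $\min(L(v_{2i-1}),2)$, with an error of the form (10). By (7), the conditional expected increase of $M$ during the stage, under $\mathbb E^*$, is therefore at most $O(n^{-3/2}+n^{-1}\sum_i\operatorname{sd}W_i)$.

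Since $0$ belongs to every library, $1-W_i$ is a nominal submartingale in $[0,1]$ from stage to stage. Its conditional variances thus have expected sum at most $1$. By (4) and Cauchy–Schwarz, the sum of $\operatorname{sd}W_i$ over the stages has $\mathbb E^*$-mean at most $e^{K\ell}\sqrt n$.

Initially $M\le W_k(x_0)$, and at depth $T$ we have $M=(1-\prod_i(1-r_i))f$. With the final values of the $r_i$, we obtain
$$F\le W_k(x_0)+\mathbb E^*\prod_i(1-r_i)+O(n^{-1/2}).\tag{11}$$

*Step 5: the lost weight.* Passing from $r$ to $r'$ multiplies the $i$th factor of $Z$ by $1+a_i\tilde h_i+b_i\tilde h_i^2+O(|\tilde h_i|^3)$, where $|a_i|\le1$ and $0\le b_i\le1$. By Step 3 and (9),
$$\mathbb E\big[L\,Z(r')\big]\le Z(r)\big(1+2K\ell/n+O(n^{-3/2})\big).$$
Initially $Z=1$, so its final value has $\mathbb E^*Z\le e^{3K\ell}$ for large $n$. Except with probability $e^{-K\ell}\le\epsilon/8$, we then have $Z\le e^{4K\ell}$. In that case the arithmetic–geometric mean inequality gives
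$$\sum_ir_i\ge\frac k4Z^{-1/k}\ge\frac{2K\ell}{\sqrt{1+K}\,\ln(1+K)}\ge2\ell ,$$
and so $\prod_i(1-r_i)\le\epsilon/8$. The middle term of (11) is at most $\epsilon/4$, and the lemma follows. ■

*Proof of Proposition 2:* Fix $n$ as in Lemma 3 and take $s=3$. Let $C'$ denote constants depending only on $K$ and $\epsilon$. A function that is $\lambda$-Lipschitz for the maximum norm, applied to $t$ quantities of price $P$, has price $t(\lambda\sqrt t)^3P$.

Suppose the members of $\mathcal G_j$ have price $P_j\ge1$ at every stage, where $\mathcal G_0$ is empty and $P_0=1$. They are bounded by $T$, and a path costs at most $T^5$ calls. By Lemma 1, the conditional expectations in (6) have price $C'T^CP_j$.

If those expectations move by at most $\sigma$, a root $\theta$ can be found within $\sigma$ of the old one. Hence (6) is $2$-Lipschitz. For $v\in\Delta_j$, both $v$ and $\min(L(v),2)$ are therefore $CT$-Lipschitz functions of at most $T^5$ such expectations. They have price $C'T^CP_j$.

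The integrand in (7) is a Lipschitz function of two bounded factors, and the maximum has at most $C'$ terms. If $F_j$ has price $P$ at the end of a stage, Lemma 1 gives it price $C'(P+T^CP_j)$ at the start. No power of $T$ multiplies $P$, and there are only $n$ stages. We may thus take $P_{j+1}=C'T^CP_j$.

It follows that $F_{2k-1}(x_0)$ has price $C'T^{Ck}$. Estimate it with RMS error $\epsilon/8$, and apply Lemma 3, (5) and Chebyshev's inequality. ■

## V. Lower Bounds

Fix an even integer $r>10$. Let $\nu_0,\nu_1$ be the laws of the average of $r$ fair signs, conditioned on the two possible values of their product. Both laws are symmetric, are supported in $[-1,1]$, and have the same moments of order less than $r$. Their mean absolute values $\mu_0,\mu_1$ differ, because
$$\sum_j(-1)^j\binom rj|r-2j|=\pm4\binom{r-2}{r/2-1}\ne0 .$$
Label them so that $\kappa=\mu_0-\mu_1>0$.

A *block* is a binary tree of depth $2m$ with zero rewards. In its first $m$ steps, each child has probability in $[\frac{1-\eta}2,\frac{1+\eta}2]$. Its last $m$ steps are fair coins.

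The block carries a hidden bit $B$. Each node of depth less than $m$ receives an independent number $\xi\sim\nu_B$. For a path with directions $\sigma_t=\pm1$ that meets the numbers $\xi_t$, put
$$S=S_0+z\sum_{t=1}^m\sigma_t\xi_t ,$$
where $S_0$ and $z>0$ are parameters. Given the numbers $\xi$, each leaf receives an independent bit, equal to $1$ with probability $\phi(S)=(1+\tanh S)/2$.

Let $\mathcal Lg$ be the least expectation of $g$ that the adversary can attain, the numbers $\xi$ being given. The *contrast* of the block is
$$\mathbb E[\mathcal L\phi(S)\mid B=1]-\mathbb E[\mathcal L\phi(S)\mid B=0].$$
The adversary can push $S$ down at a rate proportional to $\mu_B$, whereas a few leaves reveal little beyond the low moments of $\nu_B$. Nesting blocks multiplies this difficulty.

**Proposition 3:** Fix $r$ and an integer $k\ge0$. Let $H\to\infty$ with $m=\Theta(H)$, with $\eta,z=O(H^{-1/2})$, and with $\epsilon\ge H^{-O(1)}$. Suppose the contrast is at least $\Gamma>0$, and
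$$\epsilon\le\vartheta\,(\gamma^{2m}\Gamma)^k/20\quad\text{for some }\vartheta\le1/4 .$$
Then $N(H,\eta,\epsilon)=\Omega\big(\vartheta^{-2}H^{1+k(1-10/r)}\big)$.

We first prove two lemmas under these assumptions. Put $\Lambda=\lfloor H^{1-10/r}\rfloor$.

**Lemma 4:** For any deterministic adaptive strategy that reads $\Lambda$ distinct leaf bits of a block, the laws of the answers under $B=0$ and $B=1$ are at $\ell^1$ distance $O(H^{-3})$.

*Proof:* At most $\Lambda m$ of the numbers $\xi$ lie on paths to the leaves read. Index them in order of first appearance. Given their values, the probability of an answer string is a product of $\Lambda$ factors $\phi(S)$ or $1-\phi(S)$. In each factor, $S-S_0$ is a linear form with coefficients in $\{0,\pm z\}$, determined by the earlier answers.

Fix all the numbers but one, $\zeta$, and let $\Psi(\zeta)$ be the vector of these products. For real $x$ and $|y|\le1$,
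$$|\phi(x+iy)|+|1-\phi(x+iy)|=\frac{1+e^{-2x}}{|e^{iy}+e^{-2x}e^{-iy}|}\le\frac1{\cos y}\le e^{y^2}.$$
Summing over the answers from last to first shows that $\|\Psi\|_1\le e$ on the strip $|\operatorname{Im}\zeta|\le1/(z\sqrt\Lambda)$, where $\Psi$ is analytic.

By Cauchy's estimate, $\Psi$ differs on $[-1,1]$ from its Taylor polynomial of degree $r-1$ by at most $e(z\sqrt\Lambda)^r=O(H^{-5})$. That polynomial has the same mean under $\nu_0$ and $\nu_1$. Changing the laws of the $\Lambda m=O(H^2)$ numbers one at a time proves the lemma. ■

**Lemma 5:** For large $H$, queries to the leaf bits of a block can be answered, with the correct joint law, by a procedure that consults $B$ with probability at most $(2/\Lambda)\,\mathbb E[\text{number of queries}]$. This holds for either value of $B$ and every adaptive strategy.

*Proof:* Given the past queries and their answers $\omega$, let $p_B$ be the conditional probability that the next answer is $1$. Draw a uniform number in $[0,1]$ and answer $1$ if it is below $p_B$. This requires $B$ only when the number falls between $p_0$ and $p_1$. If more than $\Lambda$ queries are made, consult $B$ in any case.

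It suffices to treat a deterministic strategy that makes at least one query and repeats none. By Markov's inequality, more than $\Lambda$ queries occur with probability at most $\mathbb E[\text{number of queries}]/\Lambda$. The probability that $B$ is first consulted just after $\omega$ is at most
$$\Pr\nolimits_0(\omega)\,|p_0-p_1|\le|\Pr\nolimits_0(\omega1)-\Pr\nolimits_1(\omega1)|+|\Pr\nolimits_0(\omega)-\Pr\nolimits_1(\omega)|.$$
Pad the strategy to $\Lambda$ queries. By Lemma 4, these terms sum to $O(\Lambda H^{-3})\le1/\Lambda$ over all $\omega$ of length less than $\Lambda$. ■

*Proof of Proposition 3:* A *gadget* of level $0$ with bit $B$ is a path of $\lfloor H\rfloor$ sure transitions with zero rewards, ending in an absorbing state with reward $B$. A gadget of level $j$ with bit $B$ is a block with bit $B$ whose leaves are the roots of gadgets of level $j-1$. These carry the leaf bits and are otherwise independent.

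The model is a fair binary tree of depth $\lfloor H\rfloor$, with zero rewards, whose leaves are the roots of gadgets of level $k$. Their bits are independent, with mean $\frac12+\vartheta$ under one hypothesis and $\frac12-\vartheta$ under the other. All transitions are known to the algorithm. Only the rewards of the absorbing states are random.

Let $y_j(B)$ be the mean of $J$ at the root of a level-$j$ gadget, and put $G_j=y_j(1)-y_j(0)$. Then $G_0\ge1/4$. Given the numbers $\xi$ of a block, the $2^m$ gadget values below a node of depth $m$ are independent and lie in $[0,1]$. Their average is within $2^{-m/2}$, in $L^2$, of $y_{j-1}(0)+G_{j-1}\phi(S)$. By (4), as long as $G_{j-1}\ge0$,
$$G_j\ge\gamma^{2m}\Gamma\,G_{j-1}-O(2^{-m/2}).$$
The main terms are at least $H^{-O(1)}$, so the $G_j$ stay positive. The means of $J(x_0)$ under the two hypotheses differ by at least
$$\vartheta(\gamma^{2m}\Gamma)^k/8-e^{-\Omega(H)}\ge2.5\,\epsilon-e^{-\Omega(H)},$$
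and its standard deviations are $e^{-\Omega(H)}$. An estimator with accuracy $\epsilon$ therefore identifies either hypothesis with probability at least $0.6$.

With $N$ calls, an algorithm reads at most $N/\lfloor H\rfloor$ bits of level $0$. An algorithm that reads bits of level $j-1$ can be turned into one that reads bits of level $j$, by answering its queries with an independent copy of the procedure of Lemma 5 in each level-$j$ block. This preserves the law of its output.

Fix the level-$j$ bits and all randomness outside the procedure of one block. The algorithm is then a deterministic strategy against that block, so Lemma 5 applies. Summing over blocks, the conversion multiplies the expected number of reads by at most $2/\Lambda$.

After $k$ conversions, we have a test between the means $\frac12\pm\vartheta$ that reads at most $(2/\Lambda)^kN/\lfloor H\rfloor$ bits on average. Each bit contributes $O(\vartheta^2)$ to the relative entropy between the hypotheses. By the chain rule, the test needs $\Omega(\vartheta^{-2})$ reads on average. ■

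It remains to exhibit blocks with large contrast.

**Lemma 6:** Let $m\to\infty$.

(a) If $\eta^2m\le1$, $S_0=0$ and $z=z_0/\sqrt m$ for a small enough $z_0=z_0(r)$, the contrast is eventually at least $c_r\eta\sqrt m$, where $c_r>0$ depends only on $r$.

(b) If $\eta^2m\to b\in(0,\infty)$, $z=\eta$ and $S_0=b(\mu_0+\mu_1)/2$, the contrast is at least $1-6e^{-\kappa^2b/32}-o(1)$.

*Proof:* Let $\Sigma=\sum_t|\xi_t|$. Under any adversary $p$, $S-S_0$ is a martingale, with increments in intervals of length $2z$, plus a drift of at least $-\eta z\Sigma$. The adversary that always leans against the sign of $\xi_t$ attains this drift. By (4), averaging over the numbers $\xi$,
$$\mathbb E\max_p\mathbb E_p|\Sigma-m\mu_B|\le e^{\eta^2m/2}\sqrt m .\tag{12}$$

(a) By (12), $\mathbb E\,\mathcal LS=-\eta z(m\mu_B+O(\sqrt m))$. The remainder $\tanh S-S$ has nominal $L^2$ norm $O(z_0^3)$, by Azuma's inequality. By (4), the adversary changes its mean by $O(\eta\sqrt m\,z_0^3)$. Its nominal mean averages to zero, since $\nu_B$ is symmetric. The contrast is thus $\frac12\eta\sqrt m\,z_0\big(\kappa+O(m^{-1/2}+z_0^2)\big)$.

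(b) By (12), $\eta^2\Sigma=b\mu_B+o(1)$ in probability, uniformly over adversaries. The martingale exceeds $\kappa b/4$ in absolute value with probability at most $2e^{-\kappa^2b/32}+o(1)$. Otherwise, if $B=1$, then $S\ge\kappa b/4-o(1)$ under every adversary. If $B=0$, the leaning adversary achieves $S\le-\kappa b/4+o(1)$. Finally, $\phi(-x)=1-\phi(x)\le e^{-2x}$. ■

*Proof of Theorem 1:* The fraction $(K-1)/\ln K$ has order $1/\ln(2/K)$ for $K\le1$, and order $K/\ln(1+K)$ for $K\ge1$.

For $K\ge1$, the upper bound is Proposition 2. For $K<1$, put $y=\ln(2/K)$ and use Proposition 1 with $\delta=1$ and $k=\lfloor32\ell/y\rfloor$. Its conditions hold because $\rho^2\le(e/8)\,ye^{-y}\le e^{-y/2}/4$.

For the lower bound, take $r=20$ and $\vartheta=1/4$. If $\gamma^{2m}\Gamma\ge g$ for a constant $g\in(0,1)$, Proposition 3 gives
$$N=\Omega(H^{1+k/2}),\qquad k=\Big\lfloor\frac{\ln(1/(80\epsilon))}{\ln(1/g)}\Big\rfloor .$$
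Here $\ln(1/(80\epsilon))\ge c\ln(1/\epsilon)$, since $\epsilon\le1/100$.

For $K\le1$, Lemma 6(a) with $m=\lfloor H\rfloor$ gives $g=c\sqrt K$. For $K$ above an absolute constant $K_0$, use Lemma 6(b) with $b=64\kappa^{-2}\ln K$ and $m=\lfloor bH/K\rfloor$. We may take $\Gamma=1-1/K$, and $\gamma^{2m}\ge4^{-2b/K}$, so $\ln(1/g)\le C(\ln K)/K$.

The range $1<K\le K_0$ follows from monotonicity in $\eta$. So does the last assertion of the theorem, since $d\to\infty$ as $K\to\infty$. ■

*Proof of Theorem 2:* Since $(k+1)(\beta-\frac12)>\alpha$, Proposition 1 applies for large $H$. It gives the exponent $1+(2+\delta)(\alpha+k(1-\beta)^+)+o(1)$, and $\delta$ is arbitrary.

For $\beta\ge1$, apply Proposition 3 with no blocks and $\vartheta=20\epsilon$. For $\beta<1$, use $k$ levels of the blocks of Lemma 6(a) with $m=\lfloor H\rfloor$. Let $\vartheta$ be a large constant times $H^{-\alpha+k(\beta-1/2)}$. This tends to zero because $\alpha/(\beta-\frac12)$ is not an integer. The resulting exponent is $1+2\alpha+2k(1-\beta)-10k/r$, and $r$ is arbitrarily large. ■

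## VI. Applications

We return to on-line control, where a call also names an action. Given a finite set $\Delta$ of base policies, let $\Phi=\max_{\pi\in\Delta}J^\pi$.

**Corollary 1:** (a) Fix $\beta>1/2$ and $\alpha>0$, and let $\eta=H^{-\beta}$ and $\epsilon=H^{-\alpha}$. For large $H$, some on-line controller has normalized lower value at least $\Phi-\epsilon$ at every state. Its number of calls per decision is polynomial in $H$, $|A|$ and $|\Delta|$.

(b) In the settings of Theorems 1 and 2, their lower bounds apply to the first decision of any controller that guarantees $\Phi(x_0)-\epsilon/10$. This holds even when $|A|=|\Delta|=2$.

*Proof:* (a) Put
$$G(x,a)=(1-\gamma)R(x,a)+\gamma\min_{p\in p(x,a)}\sum_yp(y)\Phi(y).$$
As in [3], monotonicity of (1) gives $\max_aG(x,a)\ge\Phi(x)$. The proof of Proposition 1 shows that each $J^\pi$ is uniformly within $\epsilon/(4H)$ of a function of polynomial price. The same then holds for $\Phi$, and by Lemma 1 for $G$.

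Estimate these approximations of $G(x,a)$ afresh, with RMS error $\epsilon/(4H|A|)$, and choose the action with the largest estimate. This is a randomized stationary policy whose lower Bellman operator maps $\Phi$ to at least $\Phi-\epsilon/H$. Iterating that operator proves the claim.

(b) Add an initial state with two actions, one for each base policy. One leads to the model of Proposition 3. The other leads to an absorbing state whose reward is midway between the two mean values. With probability $1-o(1)$, the wrong action loses at least $\gamma\epsilon\ge\epsilon/2$. The first decision must therefore identify the hypothesis with probability at least $4/5-o(1)$, and the proof of Proposition 3 applies. ■

## VII. Concluding Remarks

There are two thresholds for the width of the intervals. Up to $1/H$, simulation has the same exponent as in an MDP. Beyond order $1/\sqrt H$, it is not polynomial even at accuracy $1/100$.

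The libraries of Section IV grow exponentially at each round, so $H_0(K,\epsilon)$ is very large. That algorithm settles the order of the exponent but is not meant for practical use. We have not determined the constant factor in the exponent of Theorem 1, the cost at the excluded values of $\alpha$ in Theorem 2, or the precise growth when $K$ tends to infinity with $H$.

## References

[1] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390, 2023.

[2] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, pp. 1012–1041, 2011.

[3] H. S. Chang and E. K. P. Chong, "On solving controlled Markov set-chains via multi-policy improvement," in *Proc. 44th IEEE Conf. on Decision and Control and European Control Conf.*, Seville, 2005.

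[4] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for on-line solution of partially observable Markov decision processes," *Discrete Event Dynamic Systems*, vol. 14, pp. 309–341, 2004.

[5] N. El Karoui, S. Peng, and M. C. Quenez, "Backward stochastic differential equations in finance," *Math. Finance*, vol. 7, pp. 1–71, 1997.

[6] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal, "A composition theorem for randomized query complexity via max-conflict complexity," in *Proc. ICALP*, 2019.

[7] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, pp. 607–617, 2008.

[8] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," arXiv:1802.05016, 2018.

[9] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.

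[10] M. Kurano, J. Song, M. Hosaka, and Y. Huang, "Controlled Markov set-chains with discounting," *J. Appl. Prob.*, vol. 35, pp. 293–302, 1998.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, pp. 221–253, 1999.

[12] M. Li, Y. Hu, D. Kuhn, and Y. Li, "Robust Markov decision processes on continuous state spaces," arXiv:2605.28706, 2026.

[13] T. Shazman, I. Lev-Yehudi, R. Benchetrit, and V. Indelman, "Online robust planning under model uncertainty: A sample-based approach," arXiv:2509.10162, 2025.

[14] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. IEEE Conf. on Computational Complexity*, 2009.
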